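# Sampling Rate Boundaries for Blind Acquisition of Gap-Free Multiband Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twice the occupied bandwidth is commonly regarded as the minimum rate for blind multiband sampling. We study complex signals whose spectral support is *exactly* a union of at most $N$ unknown intervals, of total width at most $\mathcal B\le f_{\rm nyq}/2$. For fixed converters with an arbitrary mixing matrix and channel rate $f_s\le\mathcal B/N$, the minimum rate for recovering every such signal without noise is $\mathcal B+\Theta\big(Nf_s\log\frac{2\mathcal B}{Nf_s}\big)$ when $N\ge2$, and at most $\mathcal B+6f_s$ when $N=1$. The upper bound is attained by an explicit converter without feedback. A variant is stable at any rate above $\mathcal B$ on spectra of bounded dynamic range. Point sampling behaves differently. The critical density of a separated sampling set is exactly $4\mathcal B/3$ for one subband, exactly $5\mathcal B/3$ for two, and $(2-\Theta(1/N))\mathcal B$ in general.

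## I. INTRODUCTION

Wideband receivers often monitor a large frequency range in which only a few transmissions are active. If the subbands are known, their total width $\mathcal B$, called the Landau rate, is the benchmark for stable sampling [2]. Multi-coset samplers [3], [4] and the modulated wideband converter [5] address the blind problem, in which the subbands are unknown.

The accepted benchmark for the blind problem is $2\mathcal B$. Mishali and Eldar [4], building on Lu and Do [6], proved this bound for stable point sampling. Lim and Franceschetti [7] obtained it for general linear measurements. These converses treat the signal class as a union of subspaces, so a spectrum may vanish on any part of its nominal subbands.

Xiao and Wang [1] recently proposed a dual-frequency aliasing wideband converter (DAWC) to reach the rate $2\mathcal B$. It locates the subbands from a comb of narrow spectral slices, and then tunes further channels to the locations found. The localization works because every slice that meets a subband is nonzero. We call such subbands *gap-free*. Gap-free signals do not form a union of subspaces, so $2\mathcal B$ need not be their boundary. This raises the question of how far the rate in [1] can be lowered, and whether retuning is needed at all.

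Several lines of work are related. One reaches the Landau rate, or its discrete analogue, by allowing failure on exceptional signals [3], [8]. Another exploits clustered supports to obtain measurement counts up to constant or logarithmic factors [9], [10]. A third locates intervals by probing a comb and then refining adaptively [11]. In coding theory, a run of nonzero errors is called a solid burst. Redundancy bounds for such errors appear in [12], and parity checks with doubling spacings are a known way to detect them [13]. We know of no earlier determination of the worst-case, non-adaptive rate for gap-free signals.

In this paper we obtain three results for gap-free signals. The first and third concern noiseless recovery.

1. Consider vectors of length $L\ge2K$ whose support is a union of at most $N$ runs with at most $K$ elements in total. For $2\le N\le K$, exactly $K+\Theta(N\log(2K/N))$ non-adaptive linear measurements are necessary and sufficient. For $N=1$, $K+4$ suffice. This gives the converter rates in the abstract. The excess over $\mathcal B$ in the rate guarantee of [1] is at least $4\sqrt{N\mathcal Bf_s}$. We reduce it to a logarithmic term, remove the retuning, and prove that the logarithm is necessary for $N\ge2$.
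2. If the dynamic range of the spectrum is at most $R$, a fixed converter is stable at any rate above $\mathcal B$. Its noise gain is at most linear in $R$. Linear growth is unavoidable with fewer than $2\lfloor\mathcal B/f_s\rfloor$ channels.
3. Point sampling beats $2\mathcal B$ for every $N$, but only by $\Theta(\mathcal B/N)$. We find the exact boundary for $N=1,2$.

Section II formulates the problem. Section III constructs the converter, and Section IV proves the matching lower bound. Section V treats point sampling. Section VI evaluates the bounds numerically, and Section VII concludes.

## II. BACKGROUND AND PROBLEM FORMULATION

### A. Notations

We write $[L]=\{1,\dots,L\}$, $\mathrm j=\sqrt{-1}$, $\mu$ for Lebesgue measure, $\triangle$ for symmetric difference, and $\mathbf 1_S$ for the indicator of $S$. A *run* is a set of consecutive integers. For a matrix $\mathbf A$, $r(S)$ is the rank of its columns indexed by $S$.

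The Fourier transform of $x\in L^2(\mathbb R)$ is $X(f)=\int x(t)e^{-\mathrm j2\pi ft}dt$. Its support $\operatorname{supp}X$ is the smallest closed set outside which $X=0$ almost everywhere (a.e.). The support of a vector is the set of indices of its nonzero entries. These entries may be numbers or $L^2$ functions. Norms are Euclidean or $L^2$ norms, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### B. Signal Model and Sampling Scheme

Fix $N\ge1$ and $0<\mathcal B\le f_{\rm nyq}/2$.

**Definition 1.** The class $\mathcal M(N,\mathcal B)$ consists of all $x\in L^2(\mathbb R)$ for which $\operatorname{supp}X\subseteq[-f_{\rm nyq}/2,f_{\rm nyq}/2]$ is a union of at most $N$ intervals of total length at most $\mathcal B$.

The zero signal is included. We assume no minimum width, minimum amplitude or statistical model.

Let the channel rate satisfy $f_s\le\mathcal B/N$, with $L=f_{\rm nyq}/f_s$ an integer. Cut the spectrum into slices
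$$
\mathbf x_i(f)=X\big(-f_{\rm nyq}/2+(i-1)f_s+f\big),\qquad i\in[L],\quad f\in[0,f_s).
$$
A *fixed converter* with $p$ channels outputs
$$
\mathbf y(f)=\mathbf A\mathbf x(f),\qquad\mathbf A\in\mathbb C^{p\times L},\tag{1}
$$
where $\mathbf A$ depends on neither $x$ nor $f$. Its rate is $pf_s$. This is the conventional scheme of [1, Sec. II-B]. Any $\mathbf A$ can be realized by multitone mixing followed by ideal low-pass filtering and sampling.

### C. The Finite-Dimensional Problem

**Definition 2.** Let $1\le N\le K$. A subset of $[L]$ is *admissible* if it is a union of at most $N$ runs and has at most $K$ elements. Let $\Sigma$ be the set of vectors in $\mathbb C^L$ with admissible support. Let $p^*(L,N,K)$ be the least number of rows of a matrix that is injective on $\Sigma$.

Put
$$
K_-=\lfloor\mathcal B/f_s\rfloor,\qquad K_+=K_-+2N.\tag{2}
$$
A subband of width $B_i$ activates a run of fewer than $B_i/f_s+2$ slices. Hence, for $x\in\mathcal M(N,\mathcal B)$, the vector of slices has admissible support with $K=K_+$.

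Conversely, each vector in $\Sigma$ with $K=K_-$ defines a signal in $\mathcal M(N,\mathcal B)$ whose spectrum is constant on every slice. A converter that is injective on $\mathcal M(N,\mathcal B)$ therefore has $p\ge p^*(L,N,K_-)$.

## III. THE PROPOSED DYADIC COMB CONVERTER

### A. The Structure of the Converter

We keep the comb of [1] and use it at every scale. For an integer $J\ge0$, partition $[L]$ into the levels
$$
D_\ell=\{i\in[L]:i\equiv2^\ell\ (\mathrm{mod}\ 2^{\ell+1})\}\quad(0\le\ell<J),\qquad D_J=\{i\in[L]:2^J\mid i\}.
$$
Assign to them the channel counts
$$
p_\ell=2N+\Big\lfloor\frac{K-N}{2^{\ell+1}}\Big\rfloor\quad(\ell<J),\qquad p_J=2N+2\Big\lfloor\frac{K-N}{2^J}\Big\rfloor.
$$
Summing the geometric series gives
$$
\sum_{\ell=0}^Jp_\ell\le K+N+2NJ+2^{-J}(K-N).\tag{3}
$$

The matrix $\mathbf A$ is block diagonal with respect to the levels. Its $\ell$-th block is $(\zeta^{ki})$, where $0\le k<p_\ell$, $i\in D_\ell$ and $\zeta=e^{\mathrm j2\pi/L}$. This block is Vandermonde, so any $p_\ell$ or fewer of its columns are independent.

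The next lemma describes how the support on one comb constrains the support on another.

**Lemma 1.** Let $\mathcal T$ be a union of at most $N$ disjoint compact intervals, and let $\Gamma\ne\Gamma'$ be cosets of $M\mathbb Z$ in $\mathbb R$, where $M>0$. Put $Z=\mathcal T\cap\Gamma$, and let $V$ consist of the points of $\Gamma'$ at distance less than $M$ from $Z$. Suppose that $c$ of the intervals meet $\Gamma$.

(i) We have $|V|\le|Z|+c$. The points of $(\mathcal T\cap\Gamma')\setminus V$ lie in distinct intervals, none of which meets $\Gamma$.

(ii) If $\mathcal T'$ is another such union with $\mathcal T'\cap\Gamma=Z$, then every coset of $M\mathbb Z$ meets $\mathcal T\cup\mathcal T'$ in at most $2N+\max\{|Z|-1,0\}$ points.

*Proof:* See Appendix A.

### B. The Signal Reconstruction

For an admissible set $S$, define $V_J=\emptyset$ and
$$
V_\ell=\{i\in D_\ell:\ i-2^\ell\in S\ \text{ or }\ i+2^\ell\in S\},\qquad\ell<J.
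$$
The set $V_\ell$ depends only on the part of $S$ in the levels above $\ell$. It predicts $S\cap D_\ell$ with few omissions.

**Lemma 2.** For every admissible $S$ and every $0\le\ell\le J$,
$$
|V_\ell|+2\,|(S\cap D_\ell)\setminus V_\ell|\le p_\ell.\tag{4}
$$
Consequently, if two admissible sets $S,S'$ agree on all levels above $\ell$, then $|(S\cup S')\cap D_\ell|\le p_\ell$.

*Proof:* See Appendix B.

Inequality (4) is the usual condition for errors-and-erasures decoding [14], also known from sparse recovery with partial support information [15]. The decoder processes $\ell=J,J-1,\dots,0$ as follows.

1. Form $V_\ell$ from the entries already recovered.
2. Filter the $p_\ell$ outputs of block $\ell$ with the coefficients of $\prod_{i\in V_\ell}(z-\zeta^i)$. This leaves $p_\ell-|V_\ell|$ consecutive power sums involving only $(S\cap D_\ell)\setminus V_\ell$.
3. Find those indices by Prony's method, which (4) permits. Then solve the Vandermonde system on them and $V_\ell$.

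This takes $O(p^3+pL)$ exact arithmetic operations per vector. When the entries are functions, Steps 2 and 3 are applied at a.e. $f$ with the same $V_\ell$.

### C. The Sampling Rate of the Converter

**Theorem 1.** Let $1\le N\le K$. For every $L$ and a suitable $J$, the dyadic comb converter has
$$
p\le K+N+2N\log_2(K/N)\tag{5}
$$
channels and determines every vector with admissible support. For $N=1$, another explicit matrix does so with $p\le K+4$. In both statements the entries may be numbers or $L^2$ functions.

*Proof:* See Appendix C.

**Remark 1.** Taking $K=K_+$ recovers all of $\mathcal M(N,\mathcal B)$ at rate at most
$$
\mathcal B+Nf_s\Big(3+2\log_2\Big(2+\frac{\mathcal B}{Nf_s}\Big)\Big).\tag{6}
$$
For comparison, DAWC with comb spacing $f_c$ budgets at least $\mathcal B+2\mathcal Bf_s/f_c+2Nf_c$ in [1, Theorem 1]. This is at least $\mathcal B+4\sqrt{N\mathcal Bf_s}$. That budget can itself be tuned below $2\mathcal B$, but it relies on signal-dependent mixing waveforms.

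### D. Reconstruction Error Analysis

A spectrum that is nearly zero on part of a subband is close to one with a gap. Stability therefore requires a quantitative hypothesis. Let $\mathcal M_{a,R}$ consist of the signals in $\mathcal M(N,\mathcal B)$ with $a\le|X|\le Ra$ a.e. on $\operatorname{supp}X$. We use the stability inequality of [4]:
$$
\alpha\|x-x'\|\le\|\mathbf y-\mathbf y'\|\le\beta\|x-x'\|,\qquad x,x'\in\mathcal M_{a,R}.\tag{7}
$$

**Theorem 2.**

(i) For $0<\epsilon\le1/2$ there is a fixed converter with
$$
p\le(1+16\epsilon)K_++O(\epsilon^{-2}N\ln L)
$$
that satisfies (7), simultaneously for all $a>0$ and $R\ge1$, with $\alpha=\epsilon/(2R\sqrt{K_+})$ and $\beta=3$.

(ii) If $p<2K_-$ and (7) holds for some $a>0$, $R\ge3$ and $\alpha>0$, then $\beta/\alpha\ge R/(2\sqrt{K_-})$.

*Proof:* See Appendix D.

**Remark 2.** The rate bound in (i) tends to $(1+16\epsilon)\mathcal B$ as $f_s\to0$. Suppose the outputs carry noise of norm at most $\eta$. Then any signal in $\mathcal M_{a,R}$ that fits them to within $\eta$ lies within $2\eta/\alpha$ of the true signal. Part (i) uses Gaussian blocks, and the operation count of Section III-B is not claimed for it.

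## IV. THE LOWER BOUND OF SAMPLING RATE

### A. Definitions and Lemmas

An index $e\in U$ is a *coloop* of $U$ if $r(U\setminus\{e\})=r(U)-1$. The classical bound $2K$ arises because the columns in a union of two supports must be independent. For gap-free supports we use a weaker necessary condition.

**Lemma 3.** Let $\mathbf A$ be injective on $\Sigma$, and let $S,S'$ be admissible. No nonzero $\mathbf w\in\ker\mathbf A$ satisfies
$$
S\triangle S'\subseteq\operatorname{supp}\mathbf w\subseteq S\cup S'.\tag{8}
$$
Consequently $r(S)=|S|$, and if $S\ne S'$, then $S\triangle S'$ contains a coloop of $S\cup S'$.

**Lemma 4.** If $1\le N\le K$ and $L\ge2K$, then $p^*(L,N,K)\ge K+N$.

*Proofs:* See Appendix E.

### B. Main Results

Let $\kappa_N=1/\ln\frac N{N-1}$, so that $N-1\le\kappa_N\le N$.

**Theorem 3.** If $2\le N\le K$ and $L\ge2K$, then
$$
p^*(L,N,K)\ge K+\max\{N,\ \kappa_N\ln(K/N)-3N\}.\tag{9}
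$$
Hence $p^*(L,N,K)=K+\Theta(N\log(2K/N))$.

The proof starts with more than $K$ columns and repeatedly deletes a coloop, together with the columns between it and the end of its run. Each deletion lowers the rank but uses only about a $1/N$ fraction of the excess over $K$. Deleting a distinguished point and recursing is familiar from conflict-free colouring of intervals [16]. Here we must also retain $K$ independent columns, so that the logarithm is added to $K$.

*Proof of Theorem 3:* By Lemma 4, only the second term of the maximum needs proof. It is negative if $K<4N$, so assume that $b=\lfloor K/(4N)\rfloor\ge1$. Let $\mathbf A$ be injective on $\Sigma$.

We maintain $N$ disjoint nonempty runs $I_1,\dots,I_N$, which may be adjacent. Let $U$ be their union, and write $|U|=K+d$. Initially $U=[K+Nb]$, divided into runs of at least $5b$ elements each. While $d\ge1$, put $h=\lceil d/N\rceil$. Then
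$$
h\le b,\qquad 2h-1\le d.\tag{10}
$$
We perform one of two steps.

*Trimming.* Suppose every run has at least $2h$ elements. Choose integers $0\le d_i\le h$ with sum $d$. Obtain $S$ from $U$ by removing the last $d_i$ elements of each $I_i$, and obtain $S'$ by removing the first $d_i$ elements. Both sets are admissible, they are distinct, and $S\cup S'=U$.

By Lemma 3, some run contains a coloop of $U$ among its first $h$ or last $h$ elements. Delete this coloop and all elements between it and that end of the run. At most $h$ elements are deleted, the run stays nonempty, and $r(U)$ falls by at least one.

*Replacement.* Otherwise, discard a run with at most $2h-1$ elements. By (10), at least $K$ elements remain. The longest remaining run thus has at least $K/N\ge4b$ elements. Cut it into two new runs of at least $2b$ elements each. The rank does not increase.

Each step deletes at least one element, and (10) keeps $d\ge0$. The process therefore stops at $d=0$, after exactly $Nb$ elements have been deleted. The final $U$ is admissible and has rank $K$. If there were $G$ trimmings, then
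$$
p\ge K+G.\tag{11}
$$

Next we bound the number $H$ of replacements. Every run has at least $2b$ elements when it is created, whether initially or by a cut. If it is later discarded, then it was never cut, so none of those elements passed to a new run and all of them have been deleted. These sets of elements are disjoint for distinct discarded runs. Thus $2bH\le Nb$, that is, $H\le N/2$. If $N=2$, each initial run always retains at least $5b-2b\ge2h$ elements, so $H=0$.

Finally, consider $u=d+N-1$, which satisfies $h\le u/N$. A trimming multiplies $u$ by at least $1-1/N$. A replacement multiplies it by at least $1-2/N$, and $1-2/N\ge(1-1/N)^3$ for $N\ge3$. Since $u$ falls from $Nb+N-1$ to $N-1$,
$$
G+3H\ge\kappa_N\ln\Big(1+\frac{Nb}{N-1}\Big)\ge\kappa_N\ln\frac K{4N}.
$$
Using $H\le N/2$ and $\kappa_N\ln4\le3N/2$ gives $G\ge\kappa_N\ln(K/N)-3N$. With (11), this proves (9).

Averaging the two terms of the maximum with weights $4/5$ and $1/5$ gives
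$$
p^*-K\ge\tfrac15\big(N+\kappa_N\ln(K/N)\big).
$$
Theorem 1 supplies the matching upper bound. ∎

**Corollary 1.** Let $Nf_s\le\mathcal B\le f_{\rm nyq}/2$, and let $F^*$ be the least rate of a fixed converter (1) that is injective on $\mathcal M(N,\mathcal B)$. Then $\mathcal B<F^*\le\mathcal B+6f_s$ for $N=1$, and
$$
F^*=\mathcal B+\Theta\Big(Nf_s\log\frac{2\mathcal B}{Nf_s}\Big)\qquad\text{for }N\ge2.
$$

*Proof:* For the upper bounds, apply Theorem 1 with $K=K_+$. For the lower bounds, apply Lemma 4 and Theorem 3 with $K=K_-$, and use $p-\mathcal B/f_s>p-K_--1$. When $N\ge2$, the last quantity is at least $(p-K_-)/2$. ∎

**Remark 3.** If a signal is modelled by $L$ Fourier coefficients on a finite window, every non-adaptive linear acquisition is a matrix. In that model Theorem 3 applies regardless of the architecture.

## V. THE BOUNDARY FOR POINT SAMPLING

A set $\Lambda\subset\mathbb R$ is *separated* if the distances between its points are bounded below. Its upper Beurling density is
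$$
D^+(\Lambda)=\lim_{T\to\infty}\sup_t\frac{|\Lambda\cap[t,t+T]|}{T}.
$$
Let $D^*_N$ be the infimum of $D^+(\Lambda)$ over separated sets for which $x\mapsto x|_\Lambda$ is injective on $\mathcal M(N,\mathcal B)$. Periodicity is not required.

Point sampling has an obstruction that general mixing avoids. A function that vanishes on $\Lambda$ still vanishes there after its spectrum is smeared by convolution, and smearing fills gaps.

**Lemma 5.** Let $\Lambda$ be separated, with $D^+(\Lambda)<m_0$. There is a nonempty compact set $E=-E\subseteq[-m_0/2,m_0/2]$, without isolated points, with the following property. For every $\delta>0$, some $w\in L^2(\mathbb R)$ vanishes on $\Lambda$ and has a spectrum $W$ that is nonzero a.e. on
$$
E_\delta=E+[-\delta/2,\delta/2]
$$
and zero elsewhere.

*Proof:* See Appendix F.

**Theorem 4.** Let $\mathcal B\le f_{\rm nyq}/2$. Then $D^*_1=\frac43\mathcal B$, and for $N\ge2$,
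$$
\Big(2-\frac1{N+1}\Big)\mathcal B\le D^*_N\le\Big(2-\frac1{2N-1}\Big)\mathcal B.\tag{12}
$$
In particular, $D^*_2=\frac53\mathcal B$. The upper bounds are approached by multi-coset samplers with $\max\{2N,4N-3\}$ cosets.

*Proof:* See Appendix G.

**Remark 4.** Theorem 4 concerns uniqueness on gap-free signals, so it is consistent with the stability bound of [4]. Together with Corollary 1, it separates two architectures. As $f_s\to0$, the rate of a mixing converter tends to $\mathcal B$, whereas point sampling needs almost $2\mathcal B$ when $N$ is large.

## VI. NUMERICAL EXAMPLE

The table evaluates the bounds for the two three-band settings of [1, Sec. V-B], with $f_{\rm nyq}=10$ GHz. The converter uses $K=K_+$ and $J=4$. All rates are in MHz and are computed from the formulas, not simulated.

| $\mathcal B$ | $f_s$ | Converter lower bound | Channels $p_0,\dots,p_4$ | Converter rate | $D_3^*$ | $2\mathcal B$ |
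|---|---|---|---|---|---|---|
| 150 | 1 | 153 | 82, 44, 25, 15, 24 | 190 | 262.5 to 270 | 300 |
| 450 | 4 | 460 | 63, 34, 20, 13, 20 | 600 | 787.5 to 810 | 900 |

## VII. CONCLUSION

The gap-free property behind DAWC changes the sampling boundary itself. Without noise, a fixed converter needs the Landau rate plus $\Theta(N\log\frac{2\mathcal B}{Nf_s})$ channels for $N\ge2$, and a bounded number of extra channels for $N=1$. Point sampling saves only $\Theta(\mathcal B/N)$ relative to $2\mathcal B$.

Two constants remain undetermined. The coefficient of $\ln(K/N)$ in $p^*$ lies between $\kappa_N$ and $2N/\ln2$, and the bounds in (12) differ for $N\ge3$.

## APPENDIX A: PROOF OF LEMMA 1

The points of $\Gamma$ and $\Gamma'$ alternate. If an interval contains $q\ge1$ points of $\Gamma$, these points have $q+1$ neighbours in $\Gamma'$. The neighbours include every point of $\Gamma'$ in that interval. An interval containing no point of $\Gamma$ contains at most one point of $\Gamma'$. This proves (i).

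For (ii), the claim is clear for $\Gamma$ itself. For $\Gamma'\ne\Gamma$, the set $V$ is the same for $\mathcal T$ and $\mathcal T'$. If $c'$ intervals of $\mathcal T'$ meet $\Gamma$, then
$$
|(\mathcal T\cup\mathcal T')\cap\Gamma'|\le(|Z|+c)+(N-c)+(N-c')=2N+|Z|-c'.
$$
Finally, $c'\ge1$ whenever $Z\ne\emptyset$. ∎

## APPENDIX B: PROOF OF LEMMA 2

A run containing $q\ge1$ multiples of $M$ has at least $(q-1)M+1$ elements. For a given $M$, let $Z=S\cap M\mathbb Z$, and let $c$ count the maximal runs of $S$ that meet $Z$.

For $\ell=J$, take $M=2^J$. Then
$$
|Z|\le c+\frac{K-c}M\le N+\frac{K-N}M.
$$
Since $|Z|$ is an integer, $2|Z|\le p_J$.

For $\ell<J$, take $M=2^{\ell+1}$. Apply Lemma 1(i) to the convex hulls of the runs, with $\Gamma=M\mathbb Z$ and $\Gamma'=2^\ell+M\mathbb Z$. Put $e=|(S\cap D_\ell)\setminus V_\ell|$ and $n=c+e$. Then $n\le N$ and $K\ge M(|Z|-c)+n$, so
$$
|V_\ell|+2e\le|Z|-c+2n\le\frac{K-n}M+2n\le\frac{K-N}M+2N.
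$$
Taking integer parts gives (4).

If $S$ and $S'$ agree above level $\ell$, they have the same $V_\ell$. Averaging their two inequalities (4) gives the last claim. ∎

## APPENDIX C: PROOF OF THEOREM 1

Suppose $\mathbf A\mathbf x=\mathbf A\mathbf x'$, where the supports $S,S'$ are admissible. If the vectors agree above level $\ell$, then by Lemma 2 they differ in at most $p_\ell$ positions of $D_\ell$. The corresponding columns are independent, so the vectors agree on $D_\ell$. Downward induction from $\ell=J$ gives $\mathbf x=\mathbf x'$.

If $K<2N$, take $J=0$. Then (5) follows from (3) and the inequality $v-1\le\log_2v$ on $[1,2]$. Otherwise choose $J$ so that $v=K/(N2^J)\in[2,4)$. On this range $v\le2\log_2v$, and hence
$$
2NJ+2^{-J}K=N(2J+v)\le2N\log_2(K/N).
$$
With (3), this proves (5).

For $N=1$, put $M=\lfloor K/2\rfloor+1$, so that $K\le2M-1$. Use one Vandermonde block for each residue class modulo $M$. Give class $0$ four rows and every other class two rows. The total is $2M+2\le K+4$.

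Suppose again that $\mathbf A\mathbf x=\mathbf A\mathbf x'$. Each of $S,S'$ meets each class at most twice. The vectors therefore agree on class $0$. They also agree on any class that meets $S\cup S'$ at most twice. By Lemma 1(ii), it suffices to find one class on which $S$ and $S'$ agree and have at most one point.

If class $0$ does not qualify, it contains two common points. After relabelling indices by a multiple of $M$, we have
$$
S=\{-a,\dots,M+b\},\qquad S'=\{-a',\dots,M+b'\},
$$
with nonnegative parameters satisfying $a+b\le M-2$ and $a'+b'\le M-2$. By symmetry assume $b\le b'$, and put $\rho=b'+1$. The class of $\rho$ meets $S\cup S'$ only within $\{\rho-M,\rho\}$, so the vectors agree on it. It meets $S'$ only in $\rho$, because $\rho-M<-a'$. This class qualifies. ∎

## APPENDIX D: PROOF OF THEOREM 2

*Part (i).* We use the following bound [17, Theorem II.13]. For $k\le q$, all singular values of a $q\times k$ standard real Gaussian matrix lie in $[\sqrt q-\sqrt k-s,\ \sqrt q+\sqrt k+s]$ with probability at least $1-2e^{-s^2/2}$.

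Take $K=K_+$ and
$$
J=\lceil\log_2(1/\epsilon)\rceil,\qquad s^2=8N\ln L+2\ln(4J+4),\qquad q_\ell=\Big\lceil\frac{(\sqrt{p_\ell}+s)^2}{(1-\epsilon)^2}\Big\rceil.
$$
Replace block $\ell$ by a matrix with $q_\ell$ rows and independent $\mathcal N(0,1/q_\ell)$ entries.

There are at most $L^{4N}$ nonempty unions $U$ of at most $2N$ runs. By a union bound, with probability at least $1/2$ the following holds for every such $U$ and every $\ell$: if $|U\cap D_\ell|\le p_\ell$, then the columns of block $\ell$ indexed by $U\cap D_\ell$ have singular values in $[\epsilon,2]$. Fix a matrix with this property.

To count the rows, note that $(\sqrt{p_\ell}+s)^2\le(1+\epsilon)p_\ell+(1+1/\epsilon)s^2$ and $(1+\epsilon)/(1-\epsilon)^2\le1+10\epsilon$. By (3),
$$
\sum_\ell q_\ell\le(1+10\epsilon)\big((1+\epsilon)K+N+2NJ\big)+(J+1)\Big(1+\frac{6s^2}\epsilon\Big)\le(1+16\epsilon)K+O(\epsilon^{-2}N\ln L).
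$$

Let $x,x'\in\mathcal M_{a,R}$. For a.e. $f$, the vectors $\mathbf x(f),\mathbf x'(f)$ have admissible supports $S,S'$, and their nonzero entries have moduli in $[a,Ra]$. Write $\mathbf z=\mathbf x(f)-\mathbf x'(f)$.

If $S=S'$, Lemma 2 applies at every level, so $\|\mathbf A\mathbf z\|\ge\epsilon\|\mathbf z\|$. Otherwise it applies at the highest level where $S$ and $S'$ differ. At that level $\mathbf z$ has an entry of modulus at least $a$, so $\|\mathbf A\mathbf z\|\ge\epsilon a$. Since $\|\mathbf z\|\le2Ra\sqrt K$, both cases give $\|\mathbf A\mathbf z\|\ge\alpha\|\mathbf z\|$.

For the upper bound, Lemma 2 shows that $\mathbf A$ has norm at most $2$ on vectors supported inside an admissible set. Splitting $\mathbf z$ over $S$ and $S'\setminus S$ gives $\|\mathbf A\mathbf z\|\le2\sqrt2\|\mathbf z\|$. Squaring both bounds and integrating over $f$ proves (7).

*Part (ii).* Put $K=K_-$, $S=[K]$ and $S'=[2K]\setminus S$. We use spectra that are constant on each slice. Since $p<2K$, there is $\mathbf w\in\ker\mathbf A$ supported in $[2K]$ whose largest entry has modulus $Ra$.

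Within $[2K]$, raise every entry of modulus less than $a$ to modulus $a$, keeping its phase if it is nonzero. The result is $\mathbf w+\mathbf d+\mathbf d'$, where $\mathbf d,\mathbf d'$ are supported in $S,S'$ and have entries of modulus at most $a$. This vector has norm at least $Ra$. It is the difference of two members of $\mathcal M_{a,R}$, supported on $S$ and $S'$.

Because $R\ge3$, both $2a\mathbf 1_S$ and $2a\mathbf 1_S+\mathbf d$ belong to the class. Hence $\|\mathbf A\mathbf d\|\le\beta a\sqrt K$, and the same holds for $\mathbf d'$. Therefore
$$
\alpha Ra\le\|\mathbf A(\mathbf d+\mathbf d')\|\le2\beta a\sqrt K.\qquad∎
$$

## APPENDIX E: PROOFS OF LEMMAS 3 AND 4

*Lemma 3.* Suppose a nonzero $\mathbf w\in\ker\mathbf A$ satisfies (8). Choose $c>\max_i|w_i|$, and set
$$
\mathbf x=\mathbf w\mathbf 1_S+c\mathbf 1_{S\cap S'},\qquad\mathbf x'=\mathbf x-\mathbf w.
$$
These distinct vectors have supports exactly $S$ and $S'$, and $\mathbf A\mathbf x=\mathbf A\mathbf x'$. This contradicts injectivity. Taking $S'=S$ gives $r(S)=|S|$.

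Now suppose $S\ne S'$ and no $e\in S\triangle S'$ is a coloop of $S\cup S'$. For each such $e$, some kernel vector supported in $S\cup S'$ is nonzero at $e$. A generic linear combination of these vectors is nonzero on all of $S\triangle S'$. It satisfies (8), which is impossible. ∎

*Lemma 4.* If $p<K+N$, there is a nonzero kernel vector with support $\{a_1<\dots<a_q\}\subseteq[K+N]$. If $q\le2N$, split the support into disjoint sets $S,S'$ of at most $N$ points each. If $q>2N$, take
$$
S=\{a_1,\dots,a_{N-1}\}\cup\{i:a_N\le i<a_{q-N+1}\},
$$
$$
S'=\{i:a_N<i\le a_{q-N+1}\}\cup\{a_{q-N+2},\dots,a_q\}.
$$
Each of these sets is a union of at most $N$ runs and omits at least $N$ points of $[K+N]$. In both cases $S,S'$ are admissible and (8) holds. By Lemma 3, the matrix is not injective on $\Sigma$. ∎

## APPENDIX F: PROOF OF LEMMA 5

The interpolation theorem of Beurling and Kahane states the following (see [18]). If a separated set has upper Beurling density less than $m_0$, then every square-summable sequence on it is the sequence of samples of an $L^2$ function with spectrum in $[-m_0/2,m_0/2]$.

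Apply the theorem to $\Lambda$ with one point added, prescribing the value $1$ at that point and $0$ on $\Lambda$. Taking the real part gives a real function $g\ne0$ that vanishes on $\Lambda$. The support $E$ of its spectrum $G$ is compact and symmetric. As the support of an $L^2$ function, it has no isolated points.

For real $\theta$, define
$$
W_\theta(f)=\int_{-\delta/2}^{\delta/2}G(f-u)e^{\theta u}\,du.
$$
This function vanishes outside $E_\delta$. It is the spectrum of $g$ times a bounded continuous function, and that product vanishes on $\Lambda$.

All but finitely many $f\in E_\delta$ are at distance less than $\delta/2$ from $E$. For such $f$, the map $\theta\mapsto W_\theta(f)$ is the Laplace transform of a nonzero compactly supported function. It is entire and not identically zero, so it has only countably many zeros. By Fubini's theorem, for a.e. $\theta$ the function $W_\theta$ is nonzero a.e. on $E_\delta$. ∎

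## APPENDIX G: PROOF OF THEOREM 4

*Upper bounds.* Let $n=\max\{2N,4N-3\}$ and $M>2\mathcal B/(n+1)$. Choose an integer $Q\ge n$ with $QM>f_{\rm nyq}$, and put
$$
\Lambda=\Big\{\frac kM+\frac c{QM}:\ k\in\mathbb Z,\ c=0,\dots,n-1\Big\}.
$$
This set has density $nM$. By uniqueness of Fourier coefficients, the samples determine
$$
\sum_{k\in\mathbb Z}X(f+kM)e^{\mathrm j2\pi kc/Q},\qquad 0\le c<n,
$$
for a.e. $f\in[0,M)$. The indices $k$ for which $f+kM$ lies in the Nyquist band are distinct modulo $Q$. The system is thus Vandermonde with distinct nodes.

Let $x,x'\in\mathcal M(N,\mathcal B)$ have equal samples and spectral supports $\mathcal T,\mathcal T'$. Then $X=X'$ on a.e. coset $f+M\mathbb Z$ that meets $\mathcal T\cup\mathcal T'$ in at most $n$ points.

The step function
$$
f\mapsto|\mathcal T\cap(f+M\mathbb Z)|+|\mathcal T'\cap(f+M\mathbb Z)|
$$
has mean at most $2\mathcal B/M<n+1$ on $[0,M)$. It is therefore at most $n$ on some open interval $F$. Hence $X=X'$ a.e. on the open set $F+M\mathbb Z$, and so $\mathcal T$ and $\mathcal T'$ agree there.

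We have found a coset on which the two supports agree and have at most $\lfloor n/2\rfloor$ points. By Lemma 1(ii), every coset meets $\mathcal T\cup\mathcal T'$ in at most $2N+\lfloor n/2\rfloor-1=n$ points. Thus $x=x'$. Letting $M$ decrease to $2\mathcal B/(n+1)$ gives $D_N^*\le2n\mathcal B/(n+1)$, which is the claimed upper bound.

*Lower bounds.* Now let $n=2$ if $N=1$, and $n=2N+1$ if $N\ge2$. Suppose that $D^+(\Lambda)<2n\mathcal B/(n+1)$. Lemma 5 gives a set $E$ with convex hull $[-m/2,m/2]$, where $m<2n\mathcal B/(n+1)$. Put $\tau=2\mathcal B-m$. Then
$$
\tau>0,\qquad m<n\tau.\tag{13}
$$

It suffices to find $\delta>0$ and a union $\mathcal T\subseteq[-\mathcal B,\mathcal B]$ of at most $N$ closed intervals such that
$$
\mu(\mathcal T)\le\mathcal B,\qquad\mathcal T\triangle(-\mathcal T)\subseteq E_\delta\subseteq\mathcal T\cup(-\mathcal T).\tag{14}
$$
Indeed, take $W$ from Lemma 5, and choose $c\ne0$ so that $\{W=-c\}$ has measure zero. The spectra
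$$
X=W\mathbf 1_{\mathcal T}+c\mathbf 1_{\mathcal T\cap(-\mathcal T)},\qquad X'=X-W
$$
are nonzero a.e. on $\mathcal T$ and $-\mathcal T$, respectively, and vanish elsewhere. They define distinct members of $\mathcal M(N,\mathcal B)$ with equal samples on $\Lambda$.

Call a bounded component of $\mathbb R\setminus E$ a *wide gap* if its length exceeds $\tau$. By (13), there are fewer than $n$ wide gaps. This leaves two cases.

*Case 1: there are fewer than $2N$ wide gaps.* The symmetric set $E_\tau\subseteq[-\mathcal B,\mathcal B]$ has at most $2N$ components. Hence $\mathcal T=E_\tau\cap[0,\mathcal B]$ has at most $N$ components, and it satisfies (14) with $\delta=\tau$.

*Case 2: $N\ge2$ and there are exactly $2N$ wide gaps.* By symmetry, $N$ of them lie in $(0,\infty)$. Let $[a_i,b_i]$, $i\in[N]$, be the convex hulls of the successive parts of $E$ that follow these gaps, so that $b_N=m/2$. Put $\delta=\sum_i(b_i-a_i)$. This is positive because $E$ has no isolated points. We have
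$$
a_1>\tau,\qquad a_1+\delta+(N-1)\tau<\frac m2<\Big(N+\frac12\Big)\tau.\tag{15}
$$
In particular, $a_1+\delta<3\tau/2$ and $\delta<\tau/2$.

Let $P_i=[a_i-\delta/2,\ b_i+\delta/2]$. Since $a_i,b_i\in E$ and $b_i-a_i\le\delta$, we have $P_i\subseteq E_\delta$. Define
$$
\mathcal T=[-a_1+\delta/2,\ a_1-\delta/2]\cup P_1\cup\dots\cup P_N.
$$
The first interval is symmetric and adjoins $P_1$. Thus $\mathcal T$ is a union of at most $N$ intervals in $[-\mathcal B,\mathcal B]$, and both inclusions in (14) hold. Finally, by (15),
$$
\mu(\mathcal T)\le2a_1+N\delta=2(a_1+\delta)+(N-2)\delta<a_1+\delta+\Big(N-\frac12\Big)\tau<\frac{m+\tau}2=\mathcal B.
$$

In both cases sampling on $\Lambda$ is not injective. Hence $D_N^*\ge2n\mathcal B/(n+1)$, which is the claimed lower bound. ∎
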